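\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Price of Secrecy in the Single-Antenna MAC\\ with Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Secure Degrees-of-Freedom (S-DoF) of the $K$-user single-antenna Gaussian Multiple-Access-Channel (MAC) tend to one as $K$ grows. This suggests that secrecy is nearly free once $K$ is of order $\log P$, where $P$ is the power per user. It is shown that an unbounded price remains if the eavesdropper's gains are imperfectly known. All gains are fixed in time and bounded away from zero and infinity. Those of the eavesdropper are drawn independently from a density of bounded variation and are known to precision $P^{-\alpha/2}$, for any fixed $\alpha<1$. A fixed secrecy outage probability in $(0,\frac12)$ is allowed. When $K\geq4\log P$ and $\log\log K=o(\log\log P)$, the secrecy sum capacity lies $(\frac12+o(1))\log\log P$ below the ordinary sum capacity. The converse covers all stochastic encoders. With perfect channel knowledge, the same law is proved, outside an outage set, for the best multi-letter rate expression without channel prefixing. The main tool is a Stam-type inequality that reduces the noise variance of each user by a power of $\log K$ instead of by $K$.
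\end{abstract}

\section{Introduction}
Shannon \cite{Sh} measured secrecy by what an adversary's observation reveals about a message, and \cite{Wy} and \cite{CK} found the rate that this requirement costs on a single noisy link. For the Gaussian MAC with an external eavesdropper, formulated in \cite{TY}, this cost is not known in general.

Bagherikaram, Motahari and Khandani \cite{BMK} aligned integer constellations at the eavesdropper and obtained $\frac{K-1}{K}$ S-DoF for almost all gains. Reference \cite{XU} added aligned jamming and proved that the optimum with perfect channel knowledge is $\frac{K(K-1)}{K(K-1)+1}$. In reference \cite{MXU}, the value $\frac{K-1}{K}$ is achieved without knowledge of the eavesdropper's gains, and is shown to be optimal in that setting under fading. Finite-power rates with $\frac{K-1}{K}$ S-DoF are derived in \cite{BSP}, and finite-power bounds for two users in \cite{FW}.

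These S-DoF formulas suggest a loss of order $\frac1K\log P$ or $\frac{1}{K^2}\log P$, and hence a bounded loss for $K\geq\log P$. Their remainder terms depend on $K$, however, so they do not decide the matter. To our knowledge, no unbounded lower bound on the loss has been given in this range.

In this work we determine the loss to first order when the eavesdropper's gains are fixed in time and known to precision $P^{-\alpha/2}$ with $\alpha<1$. Under the assumptions of Section II, it equals $(\frac12+o(1))\log\log P$ for
\[
4\log P\leq K\leq\exp\big((\log P)^{o(1)}\big).
\]
Thus, to first order, users beyond the first $4\log P$ bring no further reduction throughout this range. With perfect channel knowledge, we prove the same law for the rate expression evaluated in \cite{BMK}, optimized over all independent inputs and all block lengths. For perfect knowledge combined with channel prefixing, we prove only the achievability half.

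The achievability scheme is a sparse version of the constellations of \cite{BMK} and of the blind jamming of \cite{MXU}. Its loss is the entropy of a binomial variable. The difficulty is to show that no high-dimensional code does better. This is a question of Littlewood--Offord type \cite{Er}, and our answer resembles the weak polynomial Freiman--Ruzsa theorem \cite{GGMT}, which finds a large low-dimensional part in any subset of $\mathbb Z^n$ with small doubling. That theorem does not apply directly: rounding $K$ real inputs to a lattice can add about $\frac12\log K$ per dimension to the entropy of their sum, which is as large as the quantity to be bounded. We work with Gaussian noise throughout. The argument builds on Stam's inequality \cite{St}, on the orthogonal decompositions used for Fisher information in \cite{ABBN,MB}, and on the relation between information and estimation error \cite{GSV}.

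Section II defines the model. Section III contains the results, and Section IV states what remains open. The underlying inequality is proved in the Appendix.

\section{Preliminaries}
Let $\cK=\{1,\ldots,K\}$ with $K\geq2$. In one channel use, the intended receiver and the eavesdropper observe
\begin{equation}
Y=\sum_{k\in\cK}h_kX_k+N_Y,\qquad Z=\sum_{k\in\cK}g_kX_k+N_Z,
\end{equation}
where the noises are standard Gaussian and independent over time. The gains do not change over time.

Fix $b\geq2$, $\alpha\in[0,1)$ and $\delta\in(0,\frac12)$. All gains have absolute value in $[1/b,b]$. The vector $h$ is otherwise arbitrary and is known to everyone. The $g_k$ are independent, with a common density whose total variation on $\mathbb R$ is at most $b$. In particular, the density is bounded by $b$. The eavesdropper knows $g$. The legitimate parties know only $\hat g$, obtained by rounding each $g_k$ to a multiple of $P^{-\alpha/2}$. A code of length $n$, which may depend on $\hat g$, has three components:

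\emph{1}) Independent uniform messages $W=(W_1,\ldots,W_K)$.

\emph{2}) Independently randomized encoders $W_k\to X_k^n$ with $\E\|X_k^n\|^2\leq nP$.

\emph{3}) A decoder that estimates $W$ from $Y^n$.

A sum rate $R$ is achievable if, for some $\epsilon_n\to0$, there are codes for every $\hat g$ with sum rate at least $R-\epsilon_n$ and error probability at most $\epsilon_n$, such that
\begin{equation}\label{sec}
I(W;Z^n)\leq n\epsilon_n
\end{equation}
holds for a set of gains $g$ of probability at least $1-\delta$. Let $C_s$ be the supremum of the achievable sum rates. We compare it with the sum capacity without secrecy, $C_0$, and write
\begin{equation}
C_0=\tfrac12\log\big(1+P\|h\|^2\big),\qquad L=\tfrac12\log(KP).
\end{equation}
Logarithms are natural. The symbols $c$ and $P_0$ denote positive constants that depend only on $b,\alpha,\delta$, and $c$ may change between lines. We assume $P\geq P_0$, so that $|C_0-L|\leq c$.

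For a square-integrable random vector $A\in\mathbb R^n$ and an independent standard Gaussian vector $N$, define
\[
\phi(A|W)=I(A;A+N|W)=\mathsf h(A+N|W)-\mathsf h(N),
\]
where $\mathsf h$ is differential entropy. We use four standard properties, with or without conditioning.

(P1) $\phi(Q^{1/2}A)$ is nondecreasing in the positive semidefinite matrix $Q$. If $A$ lies in a fixed subspace of dimension $r$ and $s\geq1$, then $\phi(sA)\leq\phi(A)+r\log s$. Both statements follow by adding noise.

(P2) If $\sum_it_i^2\leq1$, then $\phi(\sum_it_iA_i)\leq\sum_i\phi(A_i)$, whatever the dependence among the $A_i$. Also, $\phi(A)\leq\phi(\Pi A)+\phi(A-\Pi A)$ for any orthogonal projection $\Pi$. Both follow by processing separate observations with independent noises.

(P3) For independent $A$ and $B$, we have $\phi(A+B)-\phi(A)=I(B;A+B+N)$. By data processing, $\mathcal S\mapsto\phi(\sum_{k\in\mathcal S}A_k)$ is therefore nondecreasing and submodular for independent $A_k$; see \cite{Ma}.

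(P4) For $s\geq0$, we have $\frac{d}{ds}\phi(\sqrt sA)=\frac12\tr\E\Cov(A|\sqrt sA+N)$ \cite{GSV}.

\section{Price of Secrecy in the Single-Antenna MAC}
We begin with a general result. If a noisy sum of independent vectors carries little information, then outside a subspace of small dimension its summands carry little information in total.

\begin{thm}\label{structure}
Let $(W_k,X_k)$, $k\in\cK$, be independent pairs, with $W_k$ finite-valued and $X_k\in\mathbb R^n$ square-integrable. Let $d\geq\log K$ be an integer, and put
\[
J=\phi\Big(\sum_kX_k\Big|W\Big),\qquad J'=J+\frac{J+n\log d}{d}.
\]
For every $\lambda>1$ there is a nonrandom subspace $\cV\subseteq\mathbb R^n$ such that, with $\Pi$ the orthogonal projection onto $\cV^\perp$,
\begin{equation}
\dim\cV\leq\frac{2J'}{\log\lambda},\qquad
\sum_{k\in\cK}\phi(\Pi X_k|W_k)\leq176\,d^{10}\lambda J'+1.
\end{equation}
\end{thm}
\begin{IEEEproof}
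See the Appendix.
\end{IEEEproof}

The second bound would be trivial with $K$ in place of $d^{10}$. The polylogarithmic factor is what makes it useful for $K\geq\log P$, and the factor $2$ in the first bound gives the sharp constant in our main theorem.

\begin{thm}\label{main}
In the model of Section II, for all $K\geq2$ and $P\geq P_0$,
\begin{equation}\label{lower}
C_0-C_s\geq\tfrac12\log L-6\log\log(K+L)-c.
\end{equation}
If in addition $K\geq4\log P$, then
\begin{equation}\label{upper}
C_0-C_s\leq\tfrac12\log\Big(\frac{L}{\log(K/L)}+\log L\Big)+c,
\end{equation}
and this is achieved without any knowledge of $g$.
\end{thm}

\begin{rem}
Three consequences follow as $P\to\infty$.
\begin{itemize}
\item If $K\geq4\log P$ and $\log\log K=o(\log\log P)$, then $C_0-C_s=(\frac12+o(1))\log\log P$.
\item If $(\log P)^2\leq K\leq e^{\sqrt{\log P}}$, then $C_0-C_s=\frac12\log\log P-\Theta(\log\log K)$.
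\item A bounded loss requires $\log K=\Omega((\log P)^{1/12})$.
\end{itemize}
\end{rem}

\begin{IEEEproof}
We prove (\ref{upper}) first.

\subsubsection{Input Distribution}
For large $P_0$, the condition $K\geq4\log P$ gives $x:=K/L\geq7$. Put
\[
m=\max\Big\{\frac{2L}{\log x},\,8\log L\Big\},\qquad a^2=\frac{KP}{4b^2m}.
\]
Then $2m\leq K/e$, because $x\log x\geq4e$ and $L$ is large. Let $U=(U_1,\ldots,U_K)$ have independent Bernoulli$(m/K)$ entries, and let $w=\sum_kU_k$. Since $w$ is an integer with variance at most $m$,
\begin{equation}\label{Hw}
H(w)\leq\tfrac12\log\big(2\pi e(m+\tfrac1{12})\big)\leq\tfrac12\log m+c.
\end{equation}
A typical weighted sum of the $U_k$ carries far more information. To prove this we use the following result \cite[Theorem 1.2]{RV}: if $\theta_1,\ldots,\theta_K$ are independent with densities bounded by $\beta$, then for $v\neq0$ the density of $\theta^Tv$ is bounded by $\sqrt2\beta/\|v\|$.

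\begin{lem}\label{smooth}
Let the $\theta_k$ be independent with densities bounded by $b^4$. Then $\phi(a\theta^TU)\geq L-c$ for a set of vectors $\theta$ of probability at least $1-\delta/2$.
\end{lem}
\begin{IEEEproof}
We average a collision probability, as in the energy method for projections \cite{Ka}. For fixed $\theta$, let $\phi_j$ be the value of $\phi(a\theta^TU)$ given $w=j$. Suppose that $m/2\leq j\leq2m$, and let $U',U''$ be independent uniform binary vectors of weight $j$.

Every density $f$ satisfies $\mathsf h(f)\geq-\log\int f^2$. Hence
\[
e^{-\phi_j}\leq\sqrt{2\pi e}\;\E\,\gamma\big(a\theta^T(U'-U'')\big),
\]
where $\gamma$ is the $\mathcal N(0,2)$ density. Averaging over $\theta$ gives
\begin{equation}\label{coll}
\E_\theta\,e^{-\phi_j}\leq c\binom Kj^{-1}+\frac ca\,\E\Big[\frac{\mathbf 1\{U'\neq U''\}}{\|U'-U''\|}\Big].
\end{equation}
The function $(K/j)^j$ increases for $j\leq K/e$, and $j\geq L/\log x$. Therefore
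\[
\binom Kj\geq(K/j)^j\geq(x\log x)^{L/\log x}\geq e^L.
\]
The overlap of $U'$ and $U''$ is hypergeometric, with mean and variance at most $j/2$. By Chebyshev's inequality it exceeds $3j/4$ with probability at most $8/j$. Otherwise $\|U'-U''\|^2\geq j/2$. The last expectation in (\ref{coll}) is thus at most $c/\sqrt m$.

Since $a\sqrt m=e^L/(2b)$, we obtain $\E_\theta(L-\phi_j)^+\leq\E_\theta e^{L-\phi_j}\leq c$. Chernoff's bound gives $\Pr\{w\notin[m/2,2m]\}\leq2e^{-m/8}\leq2/L$. Finally, $\phi(a\theta^TU)\geq\sum_j\Pr\{w=j\}\phi_j$ and every $\phi_j$ is nonnegative. It follows that $\E_\theta(L-\phi(a\theta^TU))^+\leq c$, and Markov's inequality completes the proof.
\end{IEEEproof}

\subsubsection{Encoding}
At every channel use, user $k$ sends the jamming signal $aU_k/h_k$, with a fresh $U_k$. This has power at most $P/4$. The block is divided into $K$ equal slots. In slot $k$, user $k$ also sends a codeword chosen uniformly from the bin of its message. The codewords have independent entries distributed as $V\sim\mathcal N(0,KP/5)$. With probability tending to one, their average energy is at most $nP/4$, and the power constraint then holds by the triangle inequality.

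Let $R$ be the message rate within a slot, and let $R'$ be the rate of the index within a bin. We use the standard random binning result \cite{CK,Ha}. Averaged over codebooks, the error probability vanishes if $R+R'<I(V;Y)$, and the normalized leakage vanishes if $R'>I(V;Z)$.

\subsubsection{Decoding}
In slot $k$ the receiver sees $Y=h_kV+aw+N_Y$. By (\ref{Hw}),
\begin{equation}\label{bob}
I(V;Y)\geq I(V;Y|w)-H(w)\geq L-\tfrac12\log m-c.
\end{equation}

\subsubsection{Equivocation Calculation}
The eavesdropper sees $Z=g_kV+a\theta^TU+N_Z$, where $\theta_j=g_j/h_j$. The variance of $Z$ is at most $cKP$. On the set of gains provided by Lemma \ref{smooth}, in every slot,
\[
I(V;Z)=\mathsf h(Z)-\mathsf h(N_Z)-\phi(a\theta^TU)\leq c.
\]
Choose a constant $R'$ above this bound. By (\ref{bob}), we may then take $R=L-\frac12\log m-c$.

The random codebook does not depend on $g$, and the normalized leakage is bounded. By dominated convergence, its average over the codebook and over this set of gains tends to zero. Markov's inequality now gives one sequence of reliable codes that meets the power constraint and satisfies (\ref{sec}) with probability $1-\delta/2-o(1)$ or more. This proves (\ref{upper}).

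\subsubsection{Converse}
Let $R=C_0-\Gamma$ be achievable, so that $\Gamma\geq0$. We may assume that $\Gamma\leq\frac12\log L$. Put $d=\lceil\log(K+L)\rceil$, which gives $\Gamma\leq d/2$.

We first find two eavesdroppers against which the same code is secure. Let
\[
\Delta=P^{-\alpha/2},\qquad t=\frac{(1-2\delta)\Delta}{7b^3K},\qquad g'=g+th.
\]
Bounded variation implies that the laws of $g$ and $g'$ are within $Kb^2t$ in total variation distance. At most $5b/\Delta$ rounding boundaries lie in $[-2b,2b]$, and each separates $g_k$ from $g_k'$ with probability at most $b^2t$. Moreover,
\[
2\delta+Kb^2t+5Kb^3t/\Delta<1.
\]
Hence, for each $n$, there are vectors $g$ and $g'=g+th$ in $[-b,b]^K$ that have the same rounding and both satisfy (\ref{sec}). Fix them and their common code. For $v\in\mathbb R^K$, write $A_v=\sum_kv_kX_k^n$.

Fano's inequality gives
\begin{equation}\label{fano}
n(C_0-\Gamma)-o(n)\leq I(W;Y^n)=\phi(A_h)-\phi(A_h|W).
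\end{equation}
Since $\phi(A_h)\leq nC_0$, it follows that $\phi(A_h|W)\leq n\Gamma+o(n)$. Apply Theorem \ref{structure} to the pairs $(W_k,h_kX_k^n)$ with $\lambda=e^{2\Gamma+4}$. As $(\Gamma+\log d)/d\leq\frac12+\frac1e<1$, we have $J'\leq n(\Gamma+1)$ for large $n$. With $r=\dim\cV$ and $B=d^{11}e^{2\Gamma}$, the theorem yields
\begin{equation}\label{apply}
n-r\geq\frac{n}{\Gamma+2},\qquad\sum_k\phi(\Pi h_kX_k^n|W)\leq cnB.
\end{equation}

The vector $(g_k/h_k)_k$ has norm at most $b^2\sqrt K$, and $\log K\leq d$. By (P1) and (P2), $\phi(\Pi A_g|W)\leq cnB$. Secrecy lets us remove the conditioning:
\[
\phi(\Pi A_g)=\phi(\Pi A_g|W)+I(W;\Pi Z^n)\leq cnB.
\]
The same holds for $g'$. Now $\Pi A_h=(\Pi A_{g'}-\Pi A_g)/t$, and this vector lies in a subspace of dimension $n-r$. Using (P1) and (P2) again,
\begin{equation}\label{outside}
\phi(\Pi A_h)\leq cnB+(n-r)\log\frac{\sqrt2}{t}\leq cnB+(n-r)\alpha C_0.
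\end{equation}
Inside $\cV$, the Gaussian bound on entropy gives
\begin{equation}\label{inside}
\phi(A_h-\Pi A_h)\leq\frac r2\log\Big(1+\frac{nP\|h\|^2}{r}\Big)\leq rC_0+n,
\end{equation}
where the middle term is read as zero if $r=0$.

By (P2), the sum of (\ref{outside}) and (\ref{inside}) bounds $\phi(A_h)$. Comparing with (\ref{fano}), we get $(n-r)(1-\alpha)C_0\leq cnB$. By (\ref{apply}), this implies
\[
L\leq c(\Gamma+2)B\leq c\,d^{12}e^{2\Gamma},
\]
which is (\ref{lower}).
\end{IEEEproof}

We now turn to the setting of \cite{BMK}, in which $g$ is known exactly. The scheme above remains available, so (\ref{upper}) holds there for a set of gains of probability at least $1-\delta$. For a converse, consider the best value of the sum-rate expression evaluated in \cite{BMK}:
\begin{equation}
R^*(h,g)=\sup_n\;\sup\;\frac1n\big[I(X_\cK^n;Y^n)-I(X_\cK^n;Z^n)\big].
\end{equation}
The inner supremum is over all independent inputs that meet the power constraint. These may depend on both $h$ and $g$.

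This quantity bounds the secure sum rate of every code whose receiver recovers the transmitted codewords, meaning that $H(X_\cK^n|Y^n)=o(n)$. Indeed,
\[
I(W;Y^n)-I(W;Z^n)=I(X_\cK^n;Y^n)-I(X_\cK^n;Z^n)+H(X_\cK^n|Y^n,W)-H(X_\cK^n|Z^n,W).
\]

\begin{thm}\label{perfect}
For every $h$ and $g$ with entries of absolute value in $[1/b,b]$, the bound (\ref{lower}) holds with $R^*(h,g)$ in place of $C_s$. If $K\geq4\log P$ and $g$ is drawn as in Section II, then (\ref{upper}) holds for $R^*(h,g)$ with probability at least $1-\delta$.
\end{thm}
\begin{IEEEproof}
Take any inputs and write $\phi(A_h)-\phi(A_g)=n(C_0-\Gamma)$. Then $\phi(A_g)\leq n\Gamma$ and $\phi(A_h)\geq n(C_0-\Gamma)$. We may assume that $\Gamma\leq\frac12\log L$. Apply Theorem \ref{structure} to the vectors $g_kX_k^n$, with constant $W$ and with $d,\lambda,B$ as before. This gives $n-r\geq n/(\Gamma+2)$ and, by (P1) and (P2), $\phi(\Pi A_h)\leq cnB$. Together with (\ref{inside}), we obtain $(n-r)C_0\leq cnB$, and (\ref{lower}) follows as above.

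For (\ref{upper}), take $n=1$ and $X_k=aU_k/g_k$. The ratios $h_k/g_k$ have densities bounded by $b^4$. By Lemma \ref{smooth}, $I(X_\cK;Y)\geq L-c$ with the required probability. The eavesdropper sees $aw+N_Z$, so $I(X_\cK;Z)\leq\frac12\log m+c$ by (\ref{Hw}).
\end{IEEEproof}

\section{Conclusion}
For fixed, comparable gains with the eavesdropper's known imperfectly, the price of secrecy in the outage model is $(\frac12+o(1))\log\log P$ from $4\log P$ up to $\exp((\log P)^{o(1)})$ users. Under perfect channel knowledge, the same price limits every code whose receiver recovers the codewords. We have not proved a converse for typical gains when perfect knowledge is combined with channel prefixing. The coefficient of $\log\log K$ in Remark 1, which our bounds place between $\frac12$ and $6$, is also open.

\appendix
\subsection{Proof of Theorem \ref{structure}}
Put
\[
\tau=\frac1{2d^2},\qquad p=\frac1{2d^6},\qquad\kappa=\frac{22}{p}=44d^6.
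\]

1) \textit{Random Dilation}:
Give each user $k$ an independent random label $\omega_k$, which determines a coefficient $a_k$.
\begin{itemize}
\item Each \emph{background} label $j\in\{1,\ldots,d^2\}$ has probability $q=1/(2d^2)$ and gives $a_k=1$.
\item Each \emph{dilation} label $i'$, for $1\leq i\leq d$, has probability $p$ and gives $a_k=i^2$.
\item The remaining probability goes to one label with $a_k=0$.
\end{itemize}
Let $Z_*=\sum_ka_kX_k$ and $\Omega=(\omega_1,\ldots,\omega_K,W)$. We claim that
\begin{equation}\label{dilate}
\phi(Z_*|\Omega)\leq J'.
\end{equation}

Fix the labels. Let $\mathcal S_j$ be the set of users with background label $j$, let $G_j=\sum_{k\in\mathcal S_j}X_k$, and let $G=\sum_jG_j$. By (P3),
\[
\phi(Z_*|W)\leq J+\sum_{k\text{ dilated}}I(X_k;a_kX_k+G+N|W).
\]
Write $N=\sum_{j\leq d^2}N_j/d$ with independent standard Gaussian $N_j$. The observation $a_kX_k+G+N$ is the sum of the observations $X_k+G_j+N_j/d$ for $j\leq a_k$ and of a further term that is independent of them and of $X_k$, given $W$. These $a_k$ observations are independent given $(X_k,W)$. With $f(\mathcal S)=\phi(d\sum_{l\in\mathcal S}X_l|W)$, it follows that
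\[
I(X_k;a_kX_k+G+N|W)\leq\sum_{j\leq a_k}\big[f(\mathcal S_j\cup\{k\})-f(\mathcal S_j)\big].
\]
Let $\bar f(s)=\E f(\mathcal S)$, where $\mathcal S$ contains each user independently with probability $s$. Then
\[
\bar f'(s)=\sum_k\E\big[f(\mathcal S\cup\{k\})-f(\mathcal S\setminus\{k\})\big],
\]
which is nonincreasing in $s$ by (P3). Hence $\bar f'(q)\leq f(\cK)/q$. Averaging over the labels,
\[
\phi(Z_*|\Omega)\leq J+p\sum_{i\leq d}i^2\,\bar f'(q)\leq J+f(\cK)/d.
\]
By (P1), $f(\cK)\leq J+n\log d$, and (\ref{dilate}) follows.

2) \textit{A Stam-Type Inequality}:
The dilations make it possible to compare the estimation error of the sum with those of the individual users.

\begin{lem}\label{stam}
Let $M=\E\Cov(Z_*|Z_*+N,\Omega)$ and $S=\sum_k\E\Cov(X_k|X_k+\tau N,W_k)$. Then
\[
M\succeq S(\kappa I+S)^{-1}.
\]
\end{lem}

For the undilated sum, Stam's inequality gives this with $\kappa=1$ and $\tau^2=1/K$. The point of the lemma is that $1/\tau^2$ need only be a power of $\log K$.

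\begin{IEEEproof}
Let $\nu=\E[N|Z_*+N,\Omega]$ and $F=\E[\nu\nu^T]=\E[\nu N^T]$. The estimation errors of $Z_*$ and $N$ differ only in sign, so $M=I-F$. Comparison with the best linear estimator gives $M\prec I$, and hence $F\succ0$. The residual $\rho=\nu-FN$ satisfies
\[
\E\rho=0,\qquad\E[\rho N^T]=0,\qquad\E[\rho\rho^T]=F-F^2.
\]
Let $\xi_k=(\omega_k,W_k,X_k)$, and define
\[
\rho_0=\E[\rho|N],\qquad\rho_k=\E[\rho|\xi_k,N]-\rho_0.
\]
Since $N,\xi_1,\ldots,\xi_K$ are independent, these are projections of $\rho$ onto mutually orthogonal spaces. Fix $u\in\mathbb R^n$ and write $\|A\|_u^2=\E(u^TA)^2$. Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_{k=0}^K\|\rho_k\|_u^2\leq u^T(F-F^2)u.
\end{equation}

We will build an estimator of $FX_k$ from $W_k$ and $V_k=X_k+\tau N'$. Here $N'$, and $N''$ below, are independent standard Gaussian vectors. For $0\leq s\leq1$, let
\[
(O_sf)(N')=\E\big[f(sN'+\sqrt{1-s^2}N'')\,\big|\,N'\big].
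\]
This is the Ornstein--Uhlenbeck operator. It multiplies the Hermite component of degree $\ell$ by $s^\ell$, and so contracts $L^2$.

The vector $\nu$ depends on $(X_k,N)$ only through $a_kX_k+N$. Thus, on the event $\omega_k=i'$, we can write
\[
\E[\nu|\xi_k,N]=\psi_{k,i}(W_k,\,i^2X_k+N)
\]
for some function $\psi_{k,i}$. Put $s_i=i^2\tau\leq\frac12$ and
\[
T_{k,i}=\E\Big[\psi_{k,i}\big(W_k,\,i^2V_k+\sqrt{1-s_i^2}\,N''\big)\,\Big|\,W_k,V_k\Big].
\]
This is a function of $(W_k,V_k)$. Since $i^2V_k=i^2X_k+s_iN'$,
\begin{equation}\label{T}
T_{k,i}=s_iFN'+O_{s_i}\rho_0+O_{s_i}\rho_{k,i}.
\end{equation}
Here $\rho_{k,i}$ is $\rho_k$ with $\omega_k$ set to $i'$, and $O_{s_i}$ acts on the Gaussian argument. The label $i'$ has probability $p$, so $\|\rho_{k,i}\|_u\leq p^{-1/2}\|\rho_k\|_u$.

The term $\rho_0$ is common to all $K$ users, so its contribution must be made very small. We do this by Richardson extrapolation. Define
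\[
\beta_i=\frac1{i^2}\prod_{j\leq d,\,j\neq i}\frac{j^2}{j^2-i^2}.
\]
Lagrange interpolation of $z^{\ell-1}$ at the nodes $1^2,\ldots,d^2$, evaluated at $z=0$, shows that
\[
\sum_i\beta_is_i=\tau,\qquad\sum_i\beta_is_i^\ell=0\quad(2\leq\ell\leq d).
\]
Furthermore,
\[
|\beta_i|=\frac{2\,(d!)^2}{i^2\,(d-i)!\,(d+i)!}\leq\frac2{i^2},
\]
so $\sum_i|\beta_i|\leq\pi^2/3$.

The function $\rho_0$ has no Hermite component of degree $0$ or $1$. The operator $\sum_i\beta_iO_{s_i}$ removes its components of degrees $2,\ldots,d$, and multiplies each higher one by at most $2^{-d-1}\pi^2/3$ in absolute value. By (\ref{T}), the estimator $\widehat X_k=FV_k-\sum_i\beta_iT_{k,i}$ therefore satisfies
\[
\|\widehat X_k-FX_k\|_u\leq\frac{\pi^2}{3}\Big(2^{-d-1}\|\rho_0\|_u+p^{-1/2}\|\rho_k\|_u\Big).
\]
Square this inequality and sum over $k$. We have $K4^{-d-1}\leq1\leq1/p$ and $2(\pi^2/3)^2<22$. The optimality of the conditional mean and (\ref{bessel}) now give
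\[
u^TFSFu\leq\kappa\,u^T(F-F^2)u.
\]
As $u$ is arbitrary, $F^{-1}\succeq I+S/\kappa$. Inverting, we obtain
\[
M=I-F\succeq I-(I+S/\kappa)^{-1}=S(\kappa I+S)^{-1}.
\]
\end{IEEEproof}

3) \textit{Integration over the Noise Level}:
For $Q\succ0$, let $M(Q)$ and $S(Q)$ be the matrices of Lemma \ref{stam} for the vectors $Q^{1/2}X_k$. Define
\[
\Phi(Q)=\phi(Q^{1/2}Z_*|\Omega),\qquad\Psi(Q)=\sum_k\phi(Q^{1/2}X_k/\tau\,|\,W_k).
\]
Let $\sigma_1,\ldots,\sigma_n$ be the eigenvalues of $S(Q)$. A noisier observation has a larger error covariance, so $S(sQ)\succeq sS(Q)$ for $0<s\leq1$. By (P4) and Lemma \ref{stam},
\begin{equation}\label{logdet}
\Phi(Q)=\frac12\int_0^1\frac{\tr M(sQ)}{s}\,ds
\geq\frac12\sum_j\int_0^1\frac{\sigma_j\,ds}{\kappa+s\sigma_j}
=\frac12\sum_j\log\Big(1+\frac{\sigma_j}{\kappa}\Big).
\end{equation}
For $Q\preceq I$, (P1) and (\ref{dilate}) also give $\Phi(Q)\leq J'$.

4) \textit{Choice of the Subspace}:
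Let $\Lambda=\lambda\kappa/\tau^2=176\,d^{10}\lambda$. Choose $\epsilon\in(0,1)$ so small that $\Psi(\epsilon I)\leq\frac12$. Let $Q$ minimize
\begin{equation}\label{objective}
\Psi(Q)-\Lambda\Phi(Q)-\frac{\tr Q}{2n}
\end{equation}
over $\epsilon I\preceq Q\preceq I$. A minimizer exists, since this set is compact and (P1) makes the objective continuous. Let $\cV$ be the span of the eigenvectors of $Q$ with eigenvalue less than one. Then $\Pi\preceq Q\preceq Q/\tau^2$. Comparing (\ref{objective}) at $Q$ and at $\epsilon I$,
\[
\sum_k\phi(\Pi X_k|W_k)\leq\Psi(Q)\leq\Lambda\Phi(Q)+1\leq\Lambda J'+1.
\]

It remains to bound $\dim\cV$. Take a nonzero $v\in\cV$ and put $u=Q^{1/2}v\in\cV$. The matrix $Q+suu^T$ is feasible for small $s>0$. Observing $(Q+suu^T)^{1/2}A+N$ is statistically equivalent to observing $Q^{1/2}A+N$ together with $\sqrt s\,u^TA$ in independent unit noise. By the chain rule and (P4), the right derivative of (\ref{objective}) at $s=0$ is
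\[
\tfrac12\,v^T\big(\tau^{-2}S(Q)-\Lambda M(Q)\big)v-\frac{\|u\|^2}{2n}.
\]
This is nonnegative by minimality. By Lemma \ref{stam}, the quadratic form of
\[
\tau^{-2}S(Q)-\Lambda S(Q)\big(\kappa I+S(Q)\big)^{-1}
\]
is therefore positive definite on $\cV$. Hence this matrix has at least $\dim\cV$ positive eigenvalues. Its eigenvalues are $\sigma_j/\tau^2-\Lambda\sigma_j/(\kappa+\sigma_j)$, and such a number is positive only if $1+\sigma_j/\kappa>\lambda$. By (\ref{logdet}),
\[
\tfrac12(\dim\cV)\log\lambda\leq\Phi(Q)\leq J',
\]
which completes the proof of Theorem \ref{structure}.

\end{document}
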